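# Feature Normalization Saves Exactly Two Dimensions under SGD with Weight Decay, Noisy Views and an Aligned Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive methods such as BYOL and SimSiam normalize their features before comparing two views. Bao (2023) argued, from an approximate gradient flow, that this prevents complete collapse however strong the weight decay is. We ask how many dimensions survive, and answer for stochastic gradient descent (SGD) on the exact cosine loss.

Consider a linear last layer $\mathbb R^d\to\mathbb R^h$ with $3\le h\le d-2$. Its inputs are arbitrary signals with bounded second moments, plus Gaussian noise. The predictor is aligned with the layer, as on Bao's invariant parabola. For every batch size $B\ge2$, constant learning rate $\eta$ and weight decay $\rho$ with $0<\eta\rho<1$, and every initialization of rank at least two, we prove that almost surely **exactly two dimensions survive**. With the L2 loss, the same layer vanishes or diverges.

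We then study a trained linear predictor on isotropic Gaussian data, linearized at whitened states of rank $k\ge3$, as $\eta\rho\to0$. Here gradient noise and normalization can revive a dead dimension. For large $d$, revival stops at rank $(1+\alpha^2)\mu+O(1)$, where $\alpha$ is the correlation of the views and $\mu\ge1$ is the ratio of the predictor's $\eta\rho$ to the encoder's.

## 1 Introduction

Non-contrastive learning trains an encoder by predicting the representation of one view from another, without negative samples [1, 2]. Nothing in its loss forbids a degenerate representation, so explanations of its success have turned to the learning dynamics. Tian et al. [3] analyzed the L2 loss and found that strong weight decay destroys every eigenvalue of the representation. Bao [4] restored the feature normalization used in practice. In a high-dimensional approximation of the gradient flow, he showed that shrinking norms amplify the gradient until a non-collapsed stable equilibrium appears.

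This leaves open how much normalization protects. In Bao's linear simulation only three of 64 eigenvalues stay away from zero, and partial collapse also occurs in deep networks [5]. Moreover, the exact gradient flow cannot hold the norms up. The cosine loss is scale invariant, so along that flow $\|\Phi(t)\|_{\mathrm F}=e^{-\rho t}\|\Phi(0)\|_{\mathrm F}$. What balances weight decay in an actual run is the finite size of the steps. We therefore study SGD itself.

Our main result, Theorem 1, concerns the structure to which [4] reduces the problem: a symmetric predictor that is a power of the feature covariance. We assume Gaussian noise on the inputs of the last layer, $3\le h\le d-2$, $B\ge2$ and $0<\eta\rho<1$. From any initialization of rank at least two, the top two singular values stay bounded away from zero and infinity, in probability and in time average. All the others eventually decay at the full rate of weight decay. The signals may come from a nonlinear backbone that is trained at the same time, provided their second moments stay bounded. The number two does not depend on the data, width, batch size or hyperparameters, although the time needed to reach it may be enormous.

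Our second result, Theorem 2, shows how a trained predictor can do better. It is a linear stability theorem for isotropic Gaussian data and small $\eta\rho$. Normalization makes a dead dimension receive relatively more gradient noise than an active one. For large $d$, this revives dead dimensions below an explicit critical rank that is proportional to the relative speed of the predictor.

## 2 Related work

**Non-contrastive dynamics.** Eigenspace alignment and the DirectPred predictor are due to [3]. Other powers of the covariance were studied in [6]. For such predictors and the cosine loss, Halvagal et al. [7] found that the continuous-time dynamics equalizes the nonzero eigenvalues. Rank growth was studied in [8, 9]. Recent work characterizes the equilibria of self-distillation [10], and counts the modes that escape the trivial fixed point of a linear joint-embedding model [11]. These analyses use population gradients. To our knowledge, none determines the long-time rank under minibatch noise.

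**Low-rank bias of SGD.** Galanti et al. [12] bound the approximate rank of weight matrices by a multiple of $B/(\eta\rho)$. Attraction to invariant sets, and its description by Lyapunov exponents, appears in [13, 14]. Closest to Theorem 1, Wang and Jacot [15] prove that SGD with a small learning rate makes one-way jumps to lower rank in deep linear matrix completion. Our upper bound follows their logic: a rare event makes some singular values small, and weight decay keeps them small. In our setting the gradient is singular at the origin and the steps are unbounded. The main work is to prove that two dimensions always recover, which the upper bound also needs.

**Scale invariance.** The role of $\eta\rho$ and the balance between noise and weight decay are known from [16, 17]. Cycles of decay and destabilization were described in [18], and noise-induced balance between layers in [19]. Our proofs also use exponential drift conditions in the manner of Hajek [20] and logarithmic test functions in the manner of Khasminskii [21].

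## 3 Model and loss functions

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Singular values are $s_1(A)\ge s_2(A)\ge\cdots$, and $\|\wedge^jA\|=s_1(A)\cdots s_j(A)$. The area spanned by two vectors is $\|y\wedge y'\|$. The projection orthogonal to $y$ is $P_y^\perp$, and $x\vee0=\max\{x,0\}$.

**Model.** A layer $\Phi\in\mathbb R^{h\times d}$ maps two views $x,x'$ to $u=\Phi x$ and $u'=\Phi x'$. A predictor $W\in\mathbb R^{h\times h}$ acts on $u$, and the gradient through $u'$ is stopped.

**Loss functions.** Put $\omega=Wu/\|Wu\|$ and $z'=u'/\|u'\|$. The cosine loss is $-\langle\omega,z'\rangle$. Its negative gradients in $W$ and $\Phi$ are $gu^\top$ and $vx^\top$, where

$$g=\frac{P_\omega^\perp z'}{\|Wu\|},\qquad v=W^\top g,\qquad \langle v,u\rangle=0. \tag{1}$$

For the L2 loss $\frac12\|Wu-u'\|^2$, take $g=u'-Wu$ instead. With a batch of $B$ pairs, SGD with weight decay reads

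$$\Phi_{t+1}=\beta\Phi_t+\eta W_t^\top G_t,\qquad G_t=\frac1B\sum_{i=1}^Bg_ix_i^\top,\qquad \beta=1-\eta\rho\in(0,1). \tag{2}$$

We use the cosine loss unless stated otherwise.

## 4 Non-contrastive dynamics in discrete time

Let $\mathcal F_t$ be the history before the batch at step $t$ is drawn. Proofs for this section are in §B.

**Assumption 1 (Noisy views).** At each step, $x_i=m_i+\sigma\xi_i$ and $x_i'=m_i'+\sigma\xi_i'$ with $\sigma>0$, and $\mathbb E[\|m_i\|^2+\|m_i'\|^2\mid\mathcal F_t]\le M$. The $\xi_i,\xi_i'$ are independent standard Gaussian vectors, independent of $\mathcal F_t$ and of the signals $m_j,m_j'$.

**Assumption 2 (Aligned predictor).** Fix a positive definite $\Sigma$ and constants $a>0$, $K\ge1$. The predictor $W_t$ is $\mathcal F_t$-measurable, and in some orthonormal basis,

$$\Phi_t\Sigma\Phi_t^\top=\sum_js_j^2e_je_j^\top,\qquad W_t=\sum_jw_je_je_j^\top,\qquad \frac1K\Big(\frac{s_j}{s_1}\Big)^a\le\frac{w_j}{w_1}\le K\Big(\frac{s_j}{s_1}\Big)^a,$$

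where $s_j=s_j(t)=s_j(\Phi_t\Sigma^{1/2})$ and $w_1>0$.

**Assumption 3 (Sizes).** We have $3\le h\le d-2$ and $B\ge2$, and $\Phi_0$ is a fixed matrix of rank at least two.

The data model of [3, 4] is the case $m_i=m_i'\sim\mathcal N(0,I)$. In general the signals may depend on each other and on the whole history. For example, they may be the outputs of any co-trained backbone with bounded range. By Assumption 1, the $s_j^2$ agree up to constant factors with the eigenvalues of the conditional covariance of $u$.

Assumption 2 includes the invariant parabola $W=(\Phi\Phi^\top)^{1/2}$ of [4]. For a fixed input distribution, it also includes the powers of the population feature correlation matrix used in [3, 6, 7].

Constants $c,C>0$ may depend on all the fixed parameters above, but not on $t$ or the current state. Call a random variable $Z\ge1$ **tame** if $\mathbb E[Z^p\mid\mathcal F_t]\le C$ for some constant $p>0$. The letter $Z$ always denotes a tame variable and may change from line to line. A superscript $+$ denotes the value after one step. Put

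$$\kappa=\frac{s_2^{1+a}}{s_1^{2+a}},\qquad \kappa_3=\frac{s_3^{1+a}}{s_1^{2+a}},\qquad Q=\sum_{j\ge3}e_je_j^\top .$$

The next three lemmas hold under Assumptions 1–3 at every state with $s_2>0$.

**Lemma 1 (Size of the gradient).** *For every $i$,*

$$\|v_i\|\le Z\kappa,\qquad \|Qv_i\|\le Z\kappa_3,\qquad |\langle e_2,v_i\rangle|\ge\frac\kappa Z,\qquad \|v_1\wedge v_2\|\ge\frac{s_2\kappa^2}{s_1Z}.$$

**Lemma 2 (A typical step).**

- (a) $|s_j^+-\beta s_j|\le Z\kappa$ for all $j$.
- (b) $s_3^+\le\|Q\Phi^+\Sigma^{1/2}\|\le\beta s_3+Z\kappa_3$.
- (c) $s_1^+\ge\max\{s_1,\kappa\}/Z$ and $s_1^+s_2^+\ge\max\{s_1s_2,\ s_1\kappa,\ s_2\kappa^2/s_1\}/Z$.

By (c), almost surely $s_2(t)>0$ for all $t$, so the iteration is well defined.

**Lemma 3 (A rare step).** *There is a constant $C$ such that, for every $R\ge1$, with conditional probability at least $R^{-2d}/C$,*

$$s_1^+\le s_1+CR\kappa,\qquad s_1^+s_2^+\ge\frac1C\max\Big\{Rs_1\kappa,\ \frac{R^2s_2\kappa^2}{s_1}\Big\},\qquad s_3^+\le s_1+C\kappa .$$

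Lemma 3 is a direct effect of normalization. Two samples whose features are $R$ times shorter than usual produce gradients that are $R$ times larger.

## 5 Analysis of non-contrastive dynamics

### 5.1 Cosine-loss dynamics with an aligned predictor keeps exactly two dimensions

We describe the top two singular values by

$$\ell=\log(s_1/s_2)\ge0,\qquad \lambda=\log(\kappa/s_2)=-a\ell-2\log s_1 .$$

Thus $\ell$ measures closeness to rank one, and $\lambda$ measures the size of a step relative to $s_2$. There are three regimes, which play a role similar to those in [4].

**Decay regime ($\lambda\ll0$).** Gradients are negligible. Weight decay leaves $\ell$ unchanged and raises $\lambda$.

**Critical regime ($\lambda$ bounded).** Steps are comparable to $s_2$, and their mean effect depends on the data. When $\ell$ is large, a rare step leads to the next regime with probability bounded below.

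**Recoil regime ($\lambda\gg0$).** Steps are much larger than $s_2$. They increase $s_2$, which makes the next step larger still, until $s_1$ increases too.

One Lyapunov function covers all three.

**Proposition 1.** *Under Assumptions 1–3, there is a function $U$ of $(s_1,s_2)$ with*

$$c\,(|\log s_1|+|\log s_2|)\le U\le C\,(1+|\log s_1|+|\log s_2|)$$

*such that, for every sufficiently small $p>0$,*

$$\mathbb E[e^{pU^+}\mid\mathcal F_t]\le(1-cp)\,e^{pU}+C. \tag{3}$$

Once two dimensions hold the norm up, the effective learning rate stops growing. A small third singular value then receives a gradient of order $s_3^{1+a}$, which cannot offset weight decay.

**Theorem 1 (Exactly two dimensions).** *Under Assumptions 1–3, for all $\eta,\rho>0$ with $\eta\rho<1$, there are $p,C>0$ for which the following hold.*

*(i) Two dimensions survive:*

$$\sup_t\mathbb E\big[s_1(t)^p+s_2(t)^{-p}\big]\le C,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\big(s_1(t)^p+s_2(t)^{-p}\big)\le C\quad\text{a.s.}$$

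*(ii) All others collapse. Almost surely, $s_3(t)=O(\beta^t)$. Moreover, almost surely there is a plane in $\mathbb R^h$ whose complementary projection $Q_\infty$ satisfies $\|Q_\infty\Phi_t\|\le t^C\beta^t\,s_2(t)$ for all large $t$.*

The normalized features therefore concentrate on one great circle of the sphere. The number is two because at rank one $\omega=\pm z'$, so the gradient (1) vanishes and nothing opposes weight decay. Rank two is the smallest rank that generates its own noise.

**Remark 1 (Gradient flow).** Take the data model of [4], $W=(\Phi\Phi^\top)^{1/2}$ and $\Phi_0\Phi_0^\top=I$. By symmetry $\mathbb E[g\mid x]=0$. The gradient flow is then $\Phi(t)=e^{-\rho t}\Phi_0$, and the normalized features stay uniform on the whole sphere forever. From the same initialization, SGD ends with two dimensions at every arbitrarily small learning rate.

### 5.2 L2-loss dynamics vanishes or diverges

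**Proposition 2.** *Under Assumption 1, run (2) with the L2 loss and $W_t=(\Phi_t\Sigma\Phi_t^\top)^{a/2}$. Almost surely, either $\|\Phi_t\|\to\infty$ or $\|\Phi_t\|=O(\beta^t)$.*

This predictor satisfies Assumption 2. The difference between Proposition 2 and Theorem 1 is therefore due to normalization alone.

### 5.3 A fast trained predictor destabilizes collapsed whitened states

We now drop Assumptions 2 and 3 and train the predictor with its own learning rate and weight decay:

$$W_{t+1}=(1-\eta'\rho')W_t+\eta'G_t\Phi_t^\top,\qquad \mu=\frac{\eta'\rho'}{\eta\rho}\ge1,\qquad \gamma=\sqrt{\eta\rho}.$$

**Assumption 4 (Isotropic data).** In Assumption 1, $m_i=m_i'\sim\mathcal N(0,I)$, independently across samples and steps.

The views then have correlation $\alpha=1/(1+\sigma^2)$. Fix $B\ge1$ and $3\le k<\min\{h,d\}$. Let $y,y'$ be standard Gaussian vectors in $\mathbb R^k$ with correlation $\alpha$, and let $S=\sin^2\angle(y,y')$. Define

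$$r_k=\frac{k\,\mathbb E[S/\|y\|^2]}{\mathbb E S},\qquad w^4=\frac{\mathbb ES}{2\mu kB},\qquad f^2=\frac{(k+(d-k)r_k)\,\mathbb ES}{2k^2B}, \tag{4}$$

with $w,f>0$. The **whitened state of rank $k$** is

$$W=w\sqrt{\eta'/\gamma}\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\qquad \Phi=\sqrt{f\eta/\gamma}\begin{pmatrix}I_k&0\\0&0\end{pmatrix}.$$

At these scales noise balances weight decay. Lemma 6 shows that the state persists on the time scale $1/(\eta\rho)$.

Add $\delta$ to the $(k+1,k+1)$ entry of $\Phi$ and run SGD. Let $\Theta_t$ be $W_t/\sqrt{\eta'}$ stacked on $\Phi_t^\top/\sqrt\eta$. The amplification of the dead dimension is

$$\mathcal A_t=\lim_{\delta\downarrow0}\frac{s_{k+1}(\Theta_t)}{s_{k+1}(\Theta_0)}.$$

We say that the dead dimension **revives** if, for some $\Lambda>0$,

$$\lim_{\tau\to\infty}\ \liminf_{\gamma\to0}\ \mathbb P\big(\mathcal A_{\lfloor\tau/\gamma^2\rfloor}\ge e^{\Lambda\tau}\big)=1 .$$

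It **decays** if the same holds with the event $\mathcal A_{\lfloor\tau/\gamma^2\rfloor}\le e^{-\Lambda\tau}$.

**Theorem 2 (Critical rank).** *Under Assumption 4, let $\mu\ge1$ and $3\le k<\min\{h,d\}$. There are $c_\sigma,C_\sigma>0$, depending only on $\sigma$, such that at the whitened state of rank $k$:*

1. *The dead dimension decays if $k\ge(1+\alpha^2)\mu+C_\sigma$ or $k\ge4+2\min\{\mu,\sqrt d\}$.*
2. *It revives if $k\le(1+\alpha^2)\mu-C_\sigma$ or $k\le\mu+1$, provided $d$ is large enough in terms of $(k,\mu,\sigma)$.*
3. *It revives if $k\le c_\sigma\min\{\mu,\sqrt d\}$.*

The proof is in §C. The mechanism is visible in the identity

$$r_k=\frac{\mathbb E\|g\|^2\ \mathbb E\|u\|^2}{\mathbb E[\|g\|^2\|u\|^2]}.$$

Active columns of $W$ receive the noise $gu^\top$, in which normalization pairs a large $g$ with a small $u$. A dead column receives $g$ times an independent input, and so gains the factor $r_k>1$. For the L2 loss with the optimal predictor, $g$ is independent of $u$ and this ratio equals one.

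The thresholds in Theorem 2 do not involve the batch size or the overall strength of weight decay. With equal rates ($\mu=1$), the dead dimension decays at every $k\ge6$. Raising $\mu$ raises the threshold, which is consistent with the reported benefit of a faster predictor [2, 3].

## 6 Conclusion and limitations

For noisy views and an aligned predictor, feature normalization prevents complete collapse of SGD at every weight decay with $0<\eta\rho<1$, as Bao proposed. In the long run it protects two dimensions and no more. With a trained predictor on isotropic data, it also creates a linear instability of collapsed whitened states, up to an explicit rank.

Three limitations remain. First, Theorem 1(ii) relies on rare batches, and we give no useful bound on the waiting time. A high-rank state may outlast any practical run. Second, Theorem 2 is linearized and asymptotic in $\eta\rho$. We do not show that a revived dimension reaches full size, and the almost-sure limiting rank with a trained predictor remains open. Third, we do not treat momentum, moving averages, learning-rate schedules, or a constant added to the normalizer or to the predictor's eigenvalues. We report no experiments.

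---

# Appendix

## A Technical lemmas

Sums, products and positive powers of tame variables are tame, by Hölder's inequality. By Assumption 1, one plus the norm of any signal or view is tame. We also use the following fact.

**Anti-concentration.** Suppose that, given a $\sigma$-field containing $\mathcal F_t$, a real variable $N$ is Gaussian with standard deviation $\varsigma>0$ and any mean. Then $|N|\le x\varsigma$ has conditional probability at most $x$. Hence $1+\varsigma/|N|$ is tame, even conditionally on that $\sigma$-field.

Since $d\ge h+2$, we can choose orthonormal $n_1,n_2\in\ker\Phi$. Let $\Pi$ project orthogonally to both. Let $\mathcal G$ be generated by $\mathcal F_t$, the signals, the $x_i'$ and the $\Pi x_i$. The $v_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\zeta_{il}=\langle x_i,n_l\rangle$ are independent Gaussians of variance $\sigma^2$.

**Lemma 4 (No cancellation).** *There is a variable $Z_0$, tame conditionally on $\mathcal G$, such that for $j=1,2$,*

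$$\|\wedge^j[\Phi,v_1,\dots,v_B]\|\le Z_0\Big(1+\sum_i\|\Pi x_i\|\Big)^2\,\|\wedge^j\Phi^+\| .$$

*Proof.* Put $b_l=\Phi^+n_l=\frac\eta B\sum_i\zeta_{il}v_i$. The matrix $\Phi^+\Pi$ is $\mathcal G$-measurable. For fixed vectors $y_0,y$, projecting on $y$ and using anti-concentration gives $\|y\|\le Z_0\|y_0+\zeta_{il}y\|$. Apply this conditionally on $\mathcal G$ and the other $\zeta$'s. For every column $b$ of $\Phi^+\Pi$,

$$\|v_i\|\le Z_0\|b_1\|,\qquad \|b\wedge v_i\|\le Z_0\|b\wedge b_1\|,$$

$$\|v_i\wedge v_{i'}\|\le Z_0\|b_1\wedge v_{i'}\|\le Z_0^2\|b_1\wedge b_2\| .$$

After enlarging $Z_0$, it follows that $\|\wedge^j[\Phi^+\Pi,v_1,\dots,v_B]\|\le Z_0\|\wedge^j\Phi^+\|$. Finally, $\beta\Phi=\Phi^+\Pi-\frac\eta B\sum_iv_i(\Pi x_i)^\top$. So $[\Phi,v_1,\dots,v_B]$ is $[\Phi^+\Pi,v_1,\dots,v_B]$ times a matrix of norm at most $C(1+\sum_i\|\Pi x_i\|)$. ∎

## B Missing proofs

### Proof of Lemma 1

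Rescaling $W$ does not change $v$, so take $w_1=1$. Write $y^{(j)}=\langle e_j,y\rangle$. For every $y$, the norm $\|\Phi^\top y\|$ is comparable to $(\sum_js_j^2(y^{(j)})^2)^{1/2}$. Hence $|u^{(j)}|\le Zs_j$, and anti-concentration gives $|u^{(1)}|\ge s_1/Z$. The same holds for $u'$.

It follows that $\|u\|$, $\|u'\|$ and $\|Wu\|$ lie in $[s_1/Z,Zs_1]$. Also $|z'^{(j)}|+|\omega^{(j)}|\le Zs_j/s_1$ and $|\omega^{(1)}|\ge1/Z$. By (1),

$$|v^{(j)}|\le w_j\,\frac{|z'^{(j)}|+|\omega^{(j)}|}{\|Wu\|}\le Z\,\frac{s_j^{1+a}}{s_1^{2+a}} .$$

This bounds the coordinates $j\ge2$. From $\langle v,u\rangle=0$ we get $|v^{(1)}|\le\sum_{j\ge2}|v^{(j)}u^{(j)}|/|u^{(1)}|\le Z\kappa$. The first two claims follow.

Next,

$$v^{(2)}=w_2\,\frac{\langle P^\perp_\omega e_2,\Phi x'\rangle}{\|u'\|\,\|Wu\|}.$$

Given the signals and $x$, the inner product is Gaussian. Its standard deviation is at least $cs_2(1-(\omega^{(2)})^2)\ge cs_2(\omega^{(1)})^2\ge s_2/Z$. Thus $|v^{(2)}|\ge\kappa/Z$.

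Finally, $v_1\perp u_1$ gives $\|v_1\wedge v_2\|\ge\|v_1\|\,|\langle v_2,u_1\rangle|/\|u_1\|$. Given the signals and the second pair, $\langle v_2,u_1\rangle$ is Gaussian with standard deviation at least $cs_2|v_2^{(2)}|\ge s_2\kappa/Z$. This proves the last claim. ∎

### Proof of Lemma 2

Parts (a) and (b) follow from (2), Lemma 1, Weyl's inequality and the min–max principle.

For (c), note that $s_1e_1=\Phi y$ for some $\|y\|\le C$. Hence $\|[\Phi,v_1,\dots,v_B]\|\ge c\max\{s_1,\|v_1\|\}$ and

$$\|\wedge^2[\Phi,v_1,\dots,v_B]\|\ge c\max\{s_1s_2,\ s_1|\langle e_2,v_1\rangle|,\ \|v_1\wedge v_2\|\}. \tag{5}$$

Now apply Lemmas 1 and 4. ∎

### Proof of Lemma 3

By Markov's inequality, there are a constant $C$ and an event in $\mathcal G$, of conditional probability at least $1/2$, on which Lemma 1 holds with $Z=C$ and all signals and all $\Pi x_i$ have norm at most $C$.

Consider the image of this event under the map that divides $\Pi x_1$ and $\Pi x_2$ by $R$. The map has Jacobian $R^{-2(d-2)}$. Given the other variables, the Gaussian density of $(\Pi x_1,\Pi x_2)$ is bounded above and below on the relevant ball. So the image has probability at least $cR^{-2d}$.

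By (1), the map multiplies $v_1,v_2$ by $R$ and fixes the other $v_i$. On the image, with $\mathcal G$-conditional probability at least $1/2$, the variable $Z_0$ and all $|\zeta_{il}|$ are bounded by a constant independent of $R$.

The bound on $s_1^+$ now follows from (2), and the bound on $s_1^+s_2^+$ from (5) and Lemma 4. Removing the terms $i=1,2$ changes $\Phi^+$ by a matrix of rank at most two, which gives $s_3^+\le s_1+C\kappa$. ∎

### Proof of Proposition 1

All expectations in this proof are conditional on $\mathcal F_t$.

**Step 1: a bound valid in every regime.** Since $\kappa/s_1=e^{\lambda-\ell}$, Lemma 2 gives

$$\Big|\log\frac{s_1^+}{s_1}-\big((\lambda-\ell)\vee0\big)\Big|\le\log Z,\qquad \log\frac{s_1^+s_2^+}{s_1s_2}\ge\max\{0,\lambda,2\lambda-2\ell\}-\log Z .$$

Put $D=\ell-\ell^+$. By the definitions,

$$D=\log\frac{s_1^+s_2^+}{s_1s_2}-2\log\frac{s_1^+}{s_1},\qquad \lambda^+=\lambda+aD-2\log\frac{s_1^+}{s_1}. \tag{6}$$

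Let $\bar\lambda=\min\{\lambda,2\ell-\lambda\}$. Checking the four ranges separated by $\lambda=0,\ell,2\ell$, we obtain

$$D\ge(\bar\lambda\vee0)-\log Z,\qquad |\lambda^+-\bar\lambda-aD|\le\log Z. \tag{7}$$

Define $\varphi(\lambda)=\max\{2\lambda,-\lambda\}$ and $V=(2a+2)\ell+\varphi(\lambda)$. The function $\varphi$ is 2-Lipschitz, and $|D|\le D+\log Z$ by (7). Therefore

$$V^+-V\le-2D+\varphi(\bar\lambda)-\varphi(\lambda)+\log Z\le\big((-\bar\lambda)\vee0\big)-\varphi(\lambda)+\log Z .$$

We have $\bar\lambda=\lambda$ for $\lambda\le0$, and $\bar\lambda\ge-\lambda$ for $\lambda\ge0$. Hence

$$V^+-V\le-(\lambda\vee0)+\log Z. \tag{8}$$

**Step 2: a bounded correction.** Fix one $Z$ for (7) and (8), and constants with $\mathbb EZ^{p_0}\le C_1$ and $\mathbb E\log Z\le C_1$. Choose $\lambda_1\ge C_1+1$ with $C_1e^{-p_0a\lambda_1}\le1$. Put

$$\psi(\lambda)=\min\{1,e^{-p_0(\lambda-\lambda_1)}\},\qquad U=V+H\psi(\lambda).$$

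We choose $\lambda_0,H,\lambda_2,\ell_0$ below, in this order. Outside the box $\{-\lambda_0\le\lambda\le\lambda_2,\ \ell\le\ell_0\}$, we find a variable $X\ge U^+-U$ such that $e^{|X|}$ is tame and $\mathbb EX\le-c$.

*Decay regime, $\lambda\le-\lambda_0$.* Here $\psi(\lambda)=1$, so the correction cannot increase. Take $X=\max\{V^+-V,2\log\beta\}$. Lemma 2(a) bounds $|s_j^+/(\beta s_j)-1|$, for $j=1,2$, by $e^\lambda$ times a tame variable. So as $\lambda\to-\infty$, we have $\ell^+-\ell\to0$ and $\lambda^+-\lambda\to-2\log\beta$ in probability, uniformly in the state. Hence $X\to2\log\beta$ in probability. By (8), $X$ is uniformly integrable. Choose $\lambda_0$ so that $\mathbb EX\le\log\beta<0$.

In the remaining cases take

$$X=-\min\{\lambda\vee0,\lambda_2\}+\log Z+H\big(\psi(\lambda^+)-\psi(\lambda)\big).$$

*Critical regime, $-\lambda_0\le\lambda\le\lambda_1$ and $\ell\ge\ell_0$.* For a given $R$ and large $\ell_0$, the event of Lemma 3 gives $s_1^+\le2s_1$ and $s_1^+s_2^+\ge Re^\lambda s_1s_2/C$. By (6), $\lambda^+\ge a\log R-(1+a)\lambda_0-C$. Fix $R$ so large that this forces $\psi(\lambda^+)\le1/2$. The event has probability at least some $\pi_0>0$ that does not depend on $\ell_0$. With $H=2(C_1+1)/\pi_0$, we get $\mathbb EX\le-1$.

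*Recoil regime, $\lambda\ge\lambda_1$.* Put $\lambda_2=\lambda_1+H$, and require also $\ell_0\ge\lambda_2$. If $\lambda\ge\lambda_2$, then $\mathbb EX\le-\lambda_2+C_1+H\le-1$. If $\lambda\le\lambda_2$ and $\ell\ge\ell_0$, then $\bar\lambda=\lambda$, and (7) gives $\lambda^+\ge(1+a)\lambda-\log Z$. (We take the fixed $Z$ large enough to serve in this consequence of (7) as well.) Hence

$$\mathbb E\psi(\lambda^+)\le\psi(\lambda)\,C_1e^{-p_0a\lambda}\le\psi(\lambda),$$

and $\mathbb EX\le-\lambda_1+C_1\le-1$.

**Step 3: exponentiation.** Outside the box, $\mathbb Ee^{pX}\le1+p\,\mathbb EX+p^2\mathbb E[X^2e^{p|X|}]\le1-cp$ for small $p$. Inside the box, $U$ is bounded and $U^+\le U+H+\log Z$. This proves (3). The bounds on $U$ hold because $(\ell,\lambda)$ is an invertible linear function of $(\log s_1,\log s_2)$. ∎

### Proof of Theorem 1

**(i)** Iterating (3) gives $\sup_t\mathbb Ee^{pU_t}<\infty$ for all small $p$. Take $p$ so small that this also holds for $2p$. Then

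$$e^{pU_{t+1}}\le(1-cp)e^{pU_t}+C+N_{t+1},$$

where the $N_t$ are martingale differences with bounded second moments. Their averages tend to zero almost surely. So $\limsup_TT^{-1}\sum_{t<T}e^{pU_t}\le C/(cp)$. The lower bound on $U$ gives (i), after decreasing $p$.

**(ii)** Let $\mathcal C$ be the event $\sup_t\beta^{-t}s_3(t)<\infty$.

*Step 1: a small $s_3$ is trapped.* We claim that for every $b$ there is $\delta(b)>0$ such that $\mathbb P(\mathcal C\mid\mathcal F_t)\ge1/2$ on $\{U_t\le b,\ s_3(t)\le\delta(b)\}$.

Lemma 2(b) gives $s_3^+\le\beta s_3(1+Ys_3^a)$ with $Y=Z/s_1^{2+a}$. By (3), for small $p$ the moments $\mathbb E[Y_{t+n}^p\mid\mathcal F_t]$ are bounded in terms of $b$, uniformly in $n$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $Y_{t+n}\le C_b(n+1)^{2/p}$ for all $n\ge0$. Choose $\delta$ with

$$(2\delta)^aC_b\sum_{n\ge0}(n+1)^{2/p}\beta^{an}\le\log2 .$$

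Induction then gives $s_3(t+n)\le2\delta\beta^n$ for all $n$.

*Step 2: the trap is reachable.* Suppose $U_t\le b_0$. Apply Lemma 3 with $R=R_0\beta^{-n}$. With probability at least $R^{-2d}/C$, at time $t+1$,

$$R/C_0\le s_2\le s_1\le C_0R,\qquad s_3\le C_0,$$

where $C_0$ depends on $b_0$ but not on $R$.

Follow the next $n$ steps. By Lemma 2(a,b), one step multiplies $s_1$ and $s_2$ by factors in $[\beta(1-Z/s_1^2),\beta(1+Z/s_1^2)]$. It multiplies $s_3$ by at most the upper endpoint. With probability at least $1/2$, the variable $Z$ at the $i$-th step from the end is at most $Ci^{2/p}$ for all $i\le n$.

As long as $s_1$ is at least half of its freely decayed value, it is at least $R_0\beta^{-i}/(2C_0)$ at that step. The relative errors then sum to at most

$$4CC_0^2R_0^{-2}\sum_{i\ge1}i^{2/p}\beta^{2i}.$$

Fix $R_0$, independently of $n$, so that this is at most $1/2$. By induction, $s_1$ and $s_2$ stay within a factor two of free decay, and $s_3$ stays below twice its freely decayed value. At time $t+1+n$,

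$$R_0/(2C_0)\le s_2\le s_1\le2C_0R_0,\qquad s_3\le2C_0\beta^n .$$

Thus $U\le b$ for some $b$ independent of $n$. Choose $n$ with $2C_0\beta^n\le\delta(b)$. By Step 1, $\mathbb P(\mathcal C\mid\mathcal F_t)\ge c(b_0)>0$ on $\{U_t\le b_0\}$.

*Step 3: zero–one law.* By Fatou's lemma, $\liminf_tU_t<\infty$ almost surely. Hence $\limsup_t\mathbb P(\mathcal C\mid\mathcal F_t)>0$ almost surely. By Lévy's zero–one law this conditional probability converges to $\mathbf 1_{\mathcal C}$. So $\mathbb P(\mathcal C)=1$.

*Step 4: the plane converges.* By the moment bounds and Borel–Cantelli, $1/s_2(t)$ and the tame variables of Lemma 2 are eventually at most $t^C$. Lemma 2(b) then gives $\|Q_t\Phi_{t+1}\Sigma^{1/2}\|\le t^C\beta^t$. The projections $Q_t$ have equal rank, and $\Phi_{t+1}\Sigma\Phi_{t+1}^\top\succeq s_2(t+1)^2(I-Q_{t+1})$. So, with a larger $C$,

$$\|Q_{t+1}-Q_t\|=\|Q_t(I-Q_{t+1})\|\le t^C\beta^t .$$

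Hence $Q_t\to Q_\infty$ at the same rate. The bound $\|Q_\infty\Phi_t\|\le C(s_3+s_1\|Q_\infty-Q_t\|)$ finishes the proof. ∎

### Proof of Proposition 2

Here $v=W(u'-Wu)$. Put $Y=\sum_i(\|x_i\|^2+\|x_i'\|^2)$. While $\|\Phi\|\le b$,

$$\|\Phi^+\|\le\beta\|\Phi\|\,(1+C_bY\|\Phi\|^a).$$

By Assumption 1, $\mathbb E[Y\mid\mathcal F_t]\le C$, and $\mathbb P(Y\le\epsilon\mid\mathcal F_t)\ge c(\epsilon)>0$ for every $\epsilon>0$. So from $\|\Phi_t\|\le b$, a finite run of batches with small $Y$ brings $\|\Phi\|$ below any given level, with probability bounded below.

From a small enough level, the induction in Step 1 above gives $\|\Phi_t\|=O(\beta^t)$ with probability at least $1/2$. By Lévy's law, this event occurs almost surely on $\{\liminf_t\|\Phi_t\|<\infty\}$. ∎

## C Analysis of the trained predictor

This section proves Theorem 2. Symbols introduced here are local to it. Constants do not depend on $\gamma$, and $o_{\mathbb P}(1)$ refers to $\gamma\to0$ with $\tau$ fixed.

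### C.1 The noise ratio

**Lemma 5.** *For $k\ge3$ we have $r_k>k/(k-2)$ and $r_k=1+2(1+\alpha^2)/k+O_\sigma(k^{-2})$. For $k\ge5$ we have $r_k\le k/(k-4)$.*

*Proof.* Put $b=\alpha^2/(1-\alpha^2)$. Given $y$, the squared component of $y'/\sqrt{1-\alpha^2}$ along $y$ is $\chi^2_{1+2j}$, where $j$ is Poisson with mean $b\|y\|^2/2$. The squared orthogonal part is an independent $\chi^2_{k-1}$. Hence

$$\mathbb E[S\mid y]=\mathbb E\Big[\frac{k-1}{k+2j}\,\Big|\,y\Big]=(k-1)\int_0^1x^{k-1}e^{-b(1-x^2)\|y\|^2/2}\,dx .$$

Let $D=1+b(1-x^2)$. The exponential has mean $D^{-k/2}$. After division by $\|y\|^2$, it has mean $D^{1-k/2}/(k-2)$.

Substitute $U=x^2/D$. Then $D=(1-\alpha^2+\alpha^2U)^{-1}$ and $x^{k-1}D^{-k/2}dx\propto DU^{k/2-1}dU$. So

$$r_k=\frac k{k-2}\cdot\frac{\mathbb ED^2}{\mathbb ED},\qquad U\sim\mathrm{Beta}(k/2,1).$$

The lower bound follows from $D>1$. The expansion follows from $D=1+\alpha^2(1-U)+O_\sigma((1-U)^2)$, together with $\mathbb E(1-U)=2/(k+2)$ and $\mathbb E(1-U)^2=O(k^{-2})$.

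For the upper bound, note that $D\le1/U$ and that $DU$ increases with $U$. Chebyshev's association inequality, under the law tilted by $1/U$, gives

$$\frac{\mathbb ED^2}{\mathbb ED}\le\frac{\mathbb E[D/U]}{\mathbb ED}\le\frac{\mathbb EU^{-2}}{\mathbb EU^{-1}}=\frac{k-2}{k-4}.\qquad∎$$

### C.2 The active block stays whitened

Scaling the views does not change $G$, so take them to be standard Gaussian. Divide $W$ by $\sqrt{\eta'/\gamma}$ and $\Phi$ by $\sqrt{\eta/\gamma}$. In these units, each column $b$ of $W$ and the matching row $\phi$ of $\Phi$ evolve by the same linear map:

$$b^+=(1-\mu\gamma^2)\,b+\gamma G\phi,\qquad \phi^+=(1-\gamma^2)\,\phi+\gamma G^\top b. \tag{9}$$

At $\delta=0$, only the leading $k\times k$ block $A$ of $W$ and the first $k$ rows of $\Phi$ and $G$ are ever nonzero. From now on $\Phi$ and $G$ denote these rows. Put $F=\Phi\Phi^\top$, $\Delta=A^\top A-F$ and $r=r_k$. By (4) and Lemma 5,

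$$\theta:=\frac{w^2}f<1,\qquad \varepsilon:=\mu\theta^2=\frac k{k+(d-k)r},\qquad \varepsilon\le\frac kd\le r\varepsilon .$$

Suppose $(A,F)=(wI,fI)$. Let $y,y'$ be the coordinates of the views in the row space of $\Phi$, and let $n,n'$ be their directions. Then $g=P_n^\perp n'/(w\sqrt f\|y\|)$ and $\mathbb E[g\mid x]=0$.

In an input basis adapted to the row space, rotation invariance makes $\mathbb EGG^\top$ scalar and $\mathbb EG^\top G$ scalar on the row space and on its complement. For unit vectors $b$, $\phi_\parallel$ in the row space, and $\phi_\perp$ orthogonal to it, (4) gives

$$\mathbb E\|G\phi_\parallel\|^2=\frac{\mathbb E\|\Phi G^\top b\|^2}f=2\mu\theta,\qquad \mathbb E\|G^\top b\|^2=\frac2\theta,$$

$$\mathbb E\|G\phi_\perp\|^2=k\,\mathbb E(b^\top G\phi_\perp)^2=2r\mu\theta. \tag{10}$$

**Lemma 6.** *For every $\tau$, $\max_{t\le\tau/\gamma^2}(\|A_t-wI\|+\|F_t-fI\|)=o_{\mathbb P}(1)$.*

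*Proof.* Write $A=w(I+T)$, and let $T^\circ$ be the traceless part of $T$. Put

$$N=\big(\Delta-(w^2-f)I,\ \|A\|_{\mathrm F}^2-kw^2\big).$$

Stop the process when $\|T\|+\|N\|$ first exceeds a small constant.

Before stopping, $G\Phi^\top$ is bounded. Also $\|G\|\le C\sum_i\|x_i\|/\|u_i\|$ has a bounded moment of order $5/2$, because $k\ge3$. The conditional means used below are smooth in $(A,F)$, as one sees by differentiating the nondegenerate Gaussian density of $(Au,u')$.

*Slow variables.* By (9) and $\langle A,G\Phi^\top\rangle_{\mathrm F}=0$, we have $N^+-N=\gamma^2J+O(\gamma^3)$, where

$$J=\big(-2\mu A^\top A+2F+\Phi G^\top G\Phi^\top-A^\top GG^\top A,\ \ -2\mu\|A\|^2_{\mathrm F}+\|G\Phi^\top\|_{\mathrm F}^2\big).$$

By (10), the conditional mean of $J$ vanishes at $(wI,fI)$. It is therefore $O(\|T\|+\|N\|)$. By Burkholder's inequality, the maximum of the martingale part of $N$ has moment of order $5/4$ at most $C\tau\gamma^{-2}\gamma^{5/2}\to0$. So, uniformly in $t$,

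$$\|N_t\|\le C\gamma^2\sum_{s<t}(\|T_s\|+\|N_s\|)+o_{\mathbb P}(1). \tag{11}$$

*Fast variables.* The definition of $N$ gives

$$\operatorname{tr}T=O(\|N\|+\|T\|^2),\qquad F=f(I+2\theta T_{\mathrm s})+O(\|N\|+\|T\|^2),$$

where $T_{\mathrm s}$ is the symmetric part of $T^\circ$. Let $\Gamma(A,F)=\mathbb E[gu^\top]$, which vanishes at $(wI,fI)$. We differentiate

$$\langle\Gamma,wT^\circ\rangle_{\mathrm F}=\mathbb E\big\langle P^\perp_\omega z',\ wT^\circ u/\|Au\|\big\rangle$$

at $\epsilon=0$ along $A=w(I+\epsilon T^\circ)$ and $F^{1/2}=\sqrt f(I+\epsilon\theta T_{\mathrm s})$.

Put $H(n)=P_n^\perp T^\circ n$ and $H_{\mathrm s}(n)=P^\perp_nT_{\mathrm s}n$. The derivatives of $\omega$ and $z'$ are $H(n)+\theta H_{\mathrm s}(n)$ and $\theta H_{\mathrm s}(n')$. We have $\mathbb E[P_n^\perp n'\mid y]=0$, and $\mathbb E\langle H,H_{\mathrm s}\rangle=\mathbb E\|H_{\mathrm s}\|^2$ because symmetric and antisymmetric matrices are orthogonal. With $m=\mathbb E\langle n,n'\rangle$, the derivative is therefore

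$$\theta\,\mathbb E\langle H(n),H_{\mathrm s}(n')\rangle-m\,\mathbb E\|H\|^2-\theta m\,\mathbb E\|H_{\mathrm s}\|^2 .$$

Both $H$ and $H_{\mathrm s}$ have mean zero. Their Hermite expansions bound the first expectation by $\frac\alpha2(\mathbb E\|H\|^2+\mathbb E\|H_{\mathrm s}\|^2)$. The first Hermite level of $n$ gives $m\ge\alpha(\mathbb E\|y\|)^2/k\ge2\alpha/\pi>\alpha/2$. So the derivative is at most $-(m-\alpha/2)\mathbb E\|H\|^2\le-c\|T^\circ\|_{\mathrm F}^2$, since $H\equiv0$ forces $T^\circ=0$.

In a small enough neighborhood it follows that

$$\|T^{\circ+}\|_{\mathrm F}^2\le(1-c\gamma)\|T^\circ\|_{\mathrm F}^2+C\gamma\|N\|^2+C\gamma^2+\gamma\chi,$$

where $\chi$ is a bounded martingale difference. Unroll this recursion. By Azuma's inequality, the weighted sum of the terms $\gamma\chi$ exceeds $\gamma^{1/4}$ with probability at most $e^{-c/\sqrt\gamma}$. A union bound over $t$ and the bound on $\operatorname{tr}T$ give

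$$\|T_t\|\le C\max_{s\le t}\|N_s\|+o_{\mathbb P}(1).$$

Insert this in (11) and apply Grönwall's inequality. Both $T_t$ and $N_t$ are uniformly $o_{\mathbb P}(1)$, up to and including the stopping time. So stopping occurs with probability tending to zero. ∎

### C.3 Proof of Theorem 2

**Step 1: coordinates for the dead dimension.** By (9), column $k+1$ of $\Theta_t$ is a product of linear maps applied to its initial value, and all later columns vanish. These maps are continuous in $\delta$. Hence $\mathcal A_t$ is the distance from $(b_t,\phi_t)\in\mathbb R^k\times\mathbb R^d$ to the span of the active columns. Here $(b_t,\phi_t)$ follows (9) along the unperturbed run and starts from $(0,e_{k+1})$, with $e_{k+1}$ the coordinate vector.

Define the Schur complements

$$X=\|\phi\|^2-(\Phi\phi)^\top F^{-1}\Phi\phi,$$

$$X'=\|b\|^2-\|\phi\|^2-(A^\top b-\Phi\phi)^\top\Delta^{-1}(A^\top b-\Phi\phi),$$

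and put $Y=(X+X')/\theta$. None of these changes when a combination of active columns is added to $(b,\phi)$. So before each step we may assume $\Phi\phi=0$. Then

$$X=\|\phi\|^2,\qquad \theta Y=b^\top(I-A\Delta^{-1}A^\top)b .$$

Near the whitened state $\Delta$ is negative definite. Hence, for any fixed $q>0$, the quantity $L=X+qY$ is comparable to $\mathcal A^2$. At the whitened state, $\|b\|^2=\theta(1-\theta)Y$.

**Step 2: one step.** Expanding (9) to second order in $\gamma$ gives

$$X^+-X=2\gamma\,b^\top G\phi+\gamma^2\Big(-2X+\|G^\top b\|^2-\|F^{-1/2}(A^\top G\phi+\Phi G^\top b)\|^2\Big)+\cdots,$$

$$X'^+-X'=\gamma^2\Big(-2\mu\|\hat b\|^2+2\|\hat\phi\|^2+\|G\hat\phi\|^2-\|G^\top\hat b\|^2\Big)+\cdots .$$

Here $(\hat b,\hat\phi)$ is $(b,\phi)$ plus the combination of active columns for which $A^\top\hat b=\Phi\hat\phi$. The second line holds because $X'$ is the stationary value of $\|b\|^2-\|\phi\|^2$ over such combinations.

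The variables $\langle x_i,\phi\rangle$ are centered and independent of all $u_j,u_j'$. So $b^\top G\phi$ has conditional mean zero at every state, and so does the cross term between $G\phi$ and $\Phi G^\top b$.

At the whitened state, $\hat b=b/(1-\theta)$, and $\hat\phi-\phi$ lies in the row space with squared norm $\theta\|\hat b\|^2$. By (10), the two coefficients of $\gamma^2$ have means

$$-2(1+r\varepsilon)X+2(1-\theta)(1-\varepsilon)Y\qquad\text{and}\qquad 2(1+r\mu\theta)X-2(1+\theta)(1+\mu\theta)Y .$$

To second order, $X$ and $Y$ thus have mean increments $2\gamma^2(-a_{11}X+a_{12}Y)$ and $2\gamma^2(a_{21}X-a_{22}Y)$, where

$$a_{11}=1+r\varepsilon,\quad a_{12}=(1-\theta)(1-\varepsilon),\quad a_{21}=r\mu(1-\theta),\quad a_{22}=2+\mu(1+2\theta-\theta^2).$$

The first-order increment of $L$ is $2\gamma(1+q/\theta)b^\top G\phi$. By (10), its variance is $8\gamma^2(\theta+q)^2a_{21}XY/k$. Put $x=qY/L\in[0,1]$. To second order, the mean increment of $\log L$ is $2\gamma^2\mathcal D(x)$, where

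$$\mathcal D(x)=(1-x)(qa_{21}-a_{11})+x\Big(\frac{a_{12}}q-a_{22}\Big)-x(1-x)\,\frac{2a_{21}(\theta+q)^2}{kq}.$$

**Step 3: summation.** Stop as in Lemma 6. By homogeneity, we may normalize $\|b\|^2+\|\phi\|^2=1$ before each step, so that the state ranges over a compact set.

The moment bound on $G$ gives $\max_t\gamma\|G_t\|=o_{\mathbb P}(1)$. When $\gamma\|G\|$ is small, the Taylor remainder of $\log L$ is at most $C(\gamma(1+\|G\|))^{5/2}$. These remainders sum to $o_{\mathbb P}(1)$. The conditional mean of the second-order coefficient is uniformly continuous in the state, so Lemma 6 lets us evaluate it at the whitened state. At $t=\lfloor\tau/\gamma^2\rfloor$ we obtain

$$\log L_t=M_t+2\gamma^2\sum_{s<t}\mathcal D(x_s)+o_{\mathbb P}(1).$$

Here $M$ is a martingale with $\mathbb EM_t^2\le C\tau$, and $C$ does not depend on $\tau$. By Chebyshev's inequality, the dead dimension decays if $\mathcal D<0$ on $[0,1]$, and revives if $\mathcal D>0$ on $[0,1]$.

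**Step 4: decay.** If $a_{12}a_{21}<a_{11}a_{22}$, any $q\in(a_{12}/a_{22},\,a_{11}/a_{21})$ makes $\mathcal D<0$. We have $a_{12}a_{21}<r\mu$ and $a_{11}a_{22}\ge(1+k/d)(2+\mu)$. So it suffices that

$$r-1\le\frac2\mu+\frac kd .$$

By Lemma 5, $2/(r-1)=k/(1+\alpha^2)+O_\sigma(1)$, and $r-1\le4/(k-4)$ for $k\ge5$. If $k\ge4+2\sqrt d$, then $4/(k-4)\le2/\sqrt d\le k/d$. This proves part 1.

**Step 5: revival.** Take $q$ slightly larger than $a_{11}/a_{21}$, and use $x(1-x)\le x$. Then $\mathcal D>0$ on $[0,1]$ provided that

$$a_{12}a_{21}>a_{11}a_{22}+\frac2k\,(a_{11}+\theta a_{21})^2. \tag{12}$$

As $d\to\infty$, both $\theta$ and $\varepsilon$ tend to zero, and (12) becomes $\mu(r-1)>2+2/k$. By Lemma 5, this holds when $k\le(1+\alpha^2)\mu-C_\sigma$. It also holds when $k\le\mu+1$, because then $\mu(r-1)>2(k-1)/(k-2)>2+2/k$. This proves part 2.

For part 3, divide (12) by $\mu$. Recall that $\mu\theta^2=\varepsilon\le k/d$, so $2\theta\le\varepsilon+1/\mu$. By Lemma 5, $\sup_kr_k$ is finite and depends only on $\sigma$. So, for a constant $C$ depending only on $\sigma$, the left side is at least $r-C(1/\mu+k/d)$ and the right side is at most $1+C(1/\mu+k/d)$. Since $r-1>2/k$, inequality (12) holds whenever $k\le c_\sigma\min\{\mu,\sqrt d\}$. ∎
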